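# EXACT LEARNING OF GEOMETRIC CONCEPTS WITH FEW SIDES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many queries are needed to learn a discretized polyhedron, not necessarily convex, with $s$ sides, where a side is a connected flat piece of the boundary. The domain is $\{1,\ldots,n\}^d$, and the slopes of the sides come from a fixed known set $S$. Only two answers occur. If $S$ contains four slopes of which every three are linearly independent, then $\Theta(s^d+s\log n)$ membership and equivalence queries are necessary and sufficient. Otherwise the number is $\Theta(s\log n)$. Both bounds are attained in polynomial time with $O(s)$ counterexamples.

The reason is geometric: under the same criterion, the maximum number of vertices is $\Theta(s^d)$ or $\Theta(s)$. An axis-parallel polyhedron with $s$ sides has at most $4s$ vertices in three dimensions, but it can have $(1-o(1))(s/d)^d$ vertices in every dimension $d\ge4$. In three dimensions, one more slope in general position raises the maximum to $\Theta(s^3)$.

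Finally, we learn three-dimensional axis-parallel polyhedra in polynomial time from $O(s\log^6 s\log n+l)$ equivalence queries alone, where $l$ counterexamples may be lies.

**Key words.** computational learning, geometric concepts, exact learning, nonconvex polyhedra

**AMS subject classifications.** 68Q32, 68U05, 52B70

## 1. Introduction.

The cost of learning a geometric concept is usually expressed by the number of boxes or hyperplanes that define it. Bshouty, Goldberg, Goldman, and Mathias [10] observed that such counts hide large differences between targets, and they analyzed an algorithm in terms of *segments*, the pieces into which the defining hyperplanes cut the boundary. They also mentioned the number of *sides* as a possible measure, but put it aside because a single side may itself be complicated.

We ask for which slopes this objection is justified. A polyhedron with $s$ sides is a union of cells in an arrangement of $s$ hyperplanes, and an arbitrary such union is specified by $O(s^d)$ bits once the hyperplanes are known. A typical union, however, has many sides in each hyperplane. Does connectivity of the sides help the learner, and how does the answer depend on their slopes?

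We answer this question for every dimension and every set of slopes. Call a set of slopes *wild* if it contains four slopes of which every three are linearly independent, and *tame* otherwise. We first show that for tame slopes a polyhedron with $s$ sides has $O(s)$ vertices, whatever its topology. We then give a polynomial-time algorithm that spends $O(\log n)$ queries per vertex. For axis-parallel targets in three dimensions, this replaces the bound $O(s^3+s\log n)$ obtained from [10] by the optimal $O(s\log n)$. For these targets we also give a nearly optimal algorithm that uses no membership queries and tolerates lies.

Next we show that for wild slopes connectivity gives no asymptotic help. We construct polyhedra with $s$ sides and $\Omega(s^d)$ pieces, each of which can be added independently without creating a side. This yields a lower bound of $\Omega(s^d+s\log n)$ queries, which a variant of our algorithm matches. Thus no exponent between $1$ and $d$ occurs. For axis-parallel concepts the exponent is $1$ in dimensions two and three, and $d$ from dimension four onward.

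Sections 2, 3, and 4 give the model, earlier work, and definitions. Section 5 bounds the number of vertices for tame slopes. Section 6 presents the algorithm that uses both kinds of query, and section 7 the algorithm that uses only equivalence queries. Section 8 contains the constructions for wild slopes and completes the dichotomy (Theorems 4 and 5). Section 9 lists open problems.

## 2. Learning model.

We work in Angluin's query model [1]. Let $\mathcal N_n=\{1,\ldots,n\}$. The target is a set $g\subseteq\mathcal N_n^d$, which we identify with its indicator function, extended by zero to $\mathbb Z^d$. A *membership query* returns $g(x)$ for a chosen $x$. An *equivalence query* proposes a hypothesis and receives either confirmation or a misclassified point. The learner must identify $g$ exactly. As in [10], an *$l$-liar* may return a correctly classified point as a counterexample, at most $l$ times in all.

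In our efficient algorithms, hypotheses are programs that run in polynomial time. Our lower bounds hold for deterministic learners with unlimited time and arbitrary hypotheses.

## 3. Previous work.

Consider a target bounded by $m$ hyperplanes, with the dimension and slopes fixed. The algorithms of [10] use $O(m^d+m\log n)$ queries in the axis-parallel case. For general slopes they use $O(((m+l)\log n)^d)$ equivalence queries against an $l$-liar. Ben-David, Bshouty, and Kushilevitz [6] obtained polynomial bounds without knowledge of the slopes.

Maass and Warmuth [14] learn a union of $b$ boxes in constant dimension with $O(b\log n)$ equivalence queries. However, partitioning a three-dimensional polyhedron with $s$ axis-parallel sides can require $\Omega(s^{3/2})$ boxes [18]. Beimel and Kushilevitz [5] treat boxes in high dimension, Markgraf, Stan, and Lin [15] learn unions of boxes by searching for corners, and Black et al. [7] study label queries on a given point set. None of these works measures the target by its sides.

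A convex polytope with $s$ facets has $O(s^{\lfloor d/2\rfloor})$ vertices [16]. Nonconvex surfaces of high genus were constructed by McMullen, Schulz, and Wills [17]; see also [2, 20]. In that literature two faces share at most one edge. Our sides may share many edges, so our results do not address those problems. Richter [19] proves identities relating the vertex types of generic axis-parallel polytopes to the Euler characteristic. The angle count in section 5 is of the same classical kind.

We borrow several tools. Representing an axis-parallel polyhedron by orthants placed at its vertices is due to Aguilera and Ayala in three dimensions and to Bournez, Maler, and Pnueli [8] in general. Our version for arbitrary slopes follows the idea of Brion's theorem [9]. Section 7 combines the multiplicative updates of Littlestone [12], the potential function of Kivinen and Warmuth [11], and the virtual weights of [14]. The construction in section 8.1 uses reflections of a cube, as do the mirror complexes described in [20].

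## 4. Preliminaries.

Fix $d\ge2$ and a finite set $S\subset\mathbb Z^d$ of pairwise nonparallel nonzero vectors spanning $\mathbb R^d$. All implicit constants may depend on $d$ and $S$. Following [10], we say that the hyperplane $a\cdot x=b$ has *slope* $a$. An *$S$-polyhedron* is a union of bounded closed $d$-dimensional cells of a finite arrangement of hyperplanes with slopes in $S$.

DEFINITION 1. *A boundary point of $P$ is* flat *if $P$ coincides with a halfspace near it. A* side *is a connected component of the set of flat points. The* slopes at $p$ *are the slopes of the sides whose closures contain $p$. If they span $\mathbb R^d$, then $p$ is a* vertex.

Thus two coplanar squares that touch only at a corner are different sides. We write $\mathrm{SIDES}(S,s,n)$ for the class of sets $P\cap\mathcal N_n^d$, where $P$ is an $S$-polyhedron with at most $s$ sides.

The closures of the sides cover the boundary, and $P$ is the closure of its interior. Hence, near $p$, the set $P$ is invariant along a vector $u$ exactly when $u$ is orthogonal to all slopes at $p$.

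OBSERVATION 1. *The set $S$ is tame if and only if $d=2$, or $d=3$ and all slopes but one lie in a plane through the origin.*

*Proof.* The listed sets are tame, and for $d\ge4$ there are four independent slopes. For $d=3$, view the slopes as points in the projective plane, and take a line containing as many of them as possible. Suppose that two points $p,q$ of $S$ lie off this line. By maximality, the line contains two points of $S$ that are not on the line $pq$. No three of these four points are collinear. ∎

## 5. Counting vertices for tame slopes.

The exterior angles of a polygon sum to at most $2\pi$, but reflex corners contribute negative terms. We show that for tame slopes these terms are outweighed at every vertex.

LEMMA 1. *If $S$ is tame, an $S$-polyhedron with $s$ sides has $O(s)$ vertices. For the standard basis of $\mathbb R^3$, it has at most $4s$.*

*Proof.* For $d=2$, every side has two ends and every vertex is an end of at least two sides. Let $d=3$. After a linear transformation, every side is horizontal or vertical.

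Near a vertex $p$, the flat points form finitely many open plane sectors with apex $p$, which we call *corners*. Let $\kappa(p)=\sum(\pi-\theta)$, summed over their angles $\theta$. A side is a connected open polygonal region. Its outer boundary walk turns through $2\pi$, and every other boundary walk turns through $-2\pi$. Turning occurs only at vertices of $P$. Therefore
$$\sum_p\kappa(p)\le2\pi s. \tag{5.1}$$

Fix a vertex $p$. Let $U$ and $L$ be the sets of horizontal directions occupied by $P$ just above and just below $p$. Each is a finite union of closed arcs of the circle. Since $p$ is a vertex, $U\ne L$, and the pair does not consist of the empty set and the whole circle.

The horizontal corners correspond to the components of $\operatorname{int}(U)\setminus L$ and $\operatorname{int}(L)\setminus U$. There is at least one, each has angle less than $2\pi$, and their angles total at most $2\pi$. Their contribution $\kappa_h$ to $\kappa(p)$ therefore exceeds $-\pi$.

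Let $k_U$ and $k_L$ be the numbers of boundary points of $U$ and $L$. Both are even, and each such point gives a vertical quarter-plane. Two quarter-planes join across the upward ray exactly when $U$ is a semicircle, and across the downward ray exactly when $L$ is one. They join across a horizontal ray exactly when $U$ and $L$ coincide near that direction. Let $t$ be the number of joins of the last kind, and let $j$ be the number of semicircles among $U,L$. The joins form no cycle, since $U\ne L$. So the vertical corners contribute
$$\kappa_v=(k_U+k_L-2t)\frac\pi2-j\pi .$$

Suppose that $j=0$. The two ends of a horizontal corner are boundary points of $U$ or $L$ at which no join occurs. Thus $\kappa_v\ge\pi$ and $\kappa(p)>0$.

Now suppose that $U$, say, is a semicircle. Each horizontal corner lies in $U$ or in its complement, so its angle is at most $\pi$. If all these angles were $\pi$, then $L$ would be empty, the whole circle, or the opposite semicircle, and $p$ would not be a vertex. Hence $\kappa_h>0$. If $L$ is also a semicircle, then $t=0$ and $\kappa_v=0$. Otherwise $\kappa_v=(k_L-2t)\pi/2$. This is nonnegative, because $t\le\min(2,k_L)$, $k_L$ is even, and $t=k_L=2$ would force $L=U$. Again $\kappa(p)>0$.

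Only finitely many pairs $(U,L)$ are possible for a given $S$, so $\kappa(p)$ is at least a positive constant. For the standard basis it is a multiple of $\pi/2$. Both claims now follow from (5.1). ∎

The polyhedron may extend beyond the domain, so we clip it. Let $B=[\frac12,n+\frac12]^d$, and let $Q$ be the closure of the interior of $P\cap B$. Let $S'$ be $S$ together with any missing coordinate directions. Then $Q$ is an $S'$-polyhedron and $Q\cap\mathbb Z^d=P\cap\mathcal N_n^d$. Although $S'$ may be wild, clipping adds few vertices.

LEMMA 2. *If $S$ is tame and $P$ has $s\ge1$ sides, then $Q$ has $O(s)$ vertices.*

*Proof.* At a vertex $p$ of $Q$, the slopes of $P$ and the slopes of the facets of $B$ through $p$ together span $\mathbb R^d$. If $p$ is interior to $B$, it is a vertex of $P$. If $p$ is on an edge of $B$, it is a corner of $B$ or the point where the hyperplane of some side crosses that edge. There are $O(s)$ points of these kinds.

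It remains to consider $d=3$ and a point $p$, not a vertex of $P$, in the relative interior of a facet of $B$. The slopes of $P$ at $p$ have rank two, and the line through $p$ orthogonal to them crosses the facet. Follow this line. While the rank remains two, local invariance shows that the set of slopes is unchanged. Since $P$ is bounded, we reach a point where the rank is three, that is, a vertex of $P$. Thus $p$ is determined by a vertex of $P$, one of $O(1)$ directions, and a facet of $B$. ∎

## 6. Learning with membership and equivalence queries.

In this section $S$ is arbitrary. For every $d-1$ independent slopes in $S'$, choose a nonzero integer vector orthogonal to them. Call these vectors $u_1,\ldots,u_r$, and choose their signs so that $\omega\cdot u_j\ge1$ for all $j$, for some fixed integer vector $\omega$. Every nonspanning subset of $S'$ is orthogonal to some $u_j$. Define
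$$\Delta_uf(x)=f(x)-f(x-u),\qquad D=\Delta_{u_1}\cdots\Delta_{u_r}.$$
A value of $Dg$ costs at most $2^r=O(1)$ membership queries. We shall see that $Dg$ vanishes away from the vertices, so we learn $Dg$ in place of $g$.

**6.1. The algorithm.** Let $\nu(x)$ be the number of nonnegative integer vectors $t$ with $\sum_jt_ju_j=x$. Then $D\nu$ is the indicator of the origin. The learner keeps a finite table $c:\mathbb Z^d\to\mathbb Z$ and the function
$$h(x)=\sum_pc(p)\,\nu(x-p),$$
which satisfies $Dh=c$. It predicts positive exactly when $h(x)=1$. Lattice points in a rational polytope of fixed dimension can be counted in polynomial time [3], so $h$ can be evaluated efficiently.

The algorithm is shown in Figure 1. Lemma 3 supplies the constant $\rho$, and Lemma 4 supplies the search. The completion step is optional, and we use it for wild slopes.

```
LEARN-DIFFERENCES
  c ← 0;  F ← ∅
  While the equivalence query for h returns a counterexample x
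      Search from x for a point p with Dg(p) ≠ c(p)
      c(p) ← Dg(p);  add p to F
      Completion step:
          For all independent a_1,...,a_d in S' and all p_1,...,p_d in F
              For each lattice point q with |a_i·(q − p_i)| ≤ 2ρ for all i
                  c(q) ← Dg(q)
  Return h
```
FIG. 1. *The learning algorithm. No membership query is repeated.*

**6.2. Analysis.** We measure distance by the norm $\|x\|=\max_{a\in S'}|a\cdot x|$.

LEMMA 3. *There is a constant $\rho$ such that every $x$ with $Dg(x)\ne0$ is within distance $\rho$ of a vertex of $Q$.*

*Proof.* Consider linear combinations $\varphi$ of indicators of convex polytopes, of any dimension, defined by inequalities with slopes in $S'$. By inclusion–exclusion, $1_Q$ is one of them. Put $\varphi_p(x)=\lim_{\varepsilon\downarrow0}\varphi(p+\varepsilon(x-p))$. We claim that
$$D\varphi=\sum_{p\in\mathbb R^d}D\varphi_p, \tag{6.1}$$
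with finitely many nonzero terms.

By linearity, assume that $\varphi=1_C$ for a convex polytope $C$. The Brianchon–Gram identity [4] states that
$$1_C=\sum_G(-1)^{\dim G}\,1_{C_G},$$
where $G$ ranges over the nonempty faces of $C$, including $C$, and $C_G$ is the tangent cone at $G$. We have $\varphi_p=1_{C_G}$ for $p$ in the relative interior of $G$, and $\varphi_p=0$ for $p\notin C$. If $\dim G>0$, then $C_G$ is invariant along an edge of $C$. That edge is parallel to some $u_j$, so $D1_{C_G}=0$. This proves (6.1).

Now take $\varphi=1_Q$. If $p$ is not a vertex, then $\varphi_p$ is invariant along some $u_j$, and $D\varphi_p=0$. So $Dg(x)\ne0$ implies that $D\varphi_p(x)\ne0$ for some vertex $p$.

The value $\varphi_p(y)$ depends only on the signs of $a\cdot(y-p)$ for $a\in S'$. Among the $2^r$ points used to compute $D\varphi_p(x)$, the sign for $a$ can vary only if $|a\cdot(x-p)|\le\sum_j\|u_j\|$. The slopes satisfying this inequality must span $\mathbb R^d$. Otherwise some $u_j$ would be orthogonal to all of them, and the $2^r$ terms would cancel in pairs. Hence $\|x-p\|$ is bounded by a constant. ∎

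LEMMA 4. *Given a counterexample, a point $p$ with $Dg(p)\ne c(p)$ can be found with $O(\log n)$ membership queries in polynomial time.*

*Proof.* Let $f=g-h$, so that $f(x)\ne0$ at the counterexample $x$. For a box $I\subset\mathbb Z^r$, the sum
$$\Sigma(I)=\sum_{t\in I}Df\Big(x-\sum_jt_ju_j\Big)$$
telescopes to a signed sum of $2^r$ values of $f$.

Let $b$ be the minimum of $\omega\cdot y$ over $\mathcal N_n^d$. The functions $g$, $Dg$, $c$, and $h$ all vanish where $\omega\cdot y<b$. Take $I=\{0,\ldots,N-1\}^r$ with $N=n\sum_i|\omega_i|$. All but one of the $2^r$ values vanish, and $\Sigma(I)=f(x)\ne0$. Repeatedly halve the box, keeping a half with nonzero sum. After $O(\log n)$ steps a single term $Df(p)=Dg(p)-c(p)\neq 0$ remains. ∎

THEOREM 1. *If $S$ is tame,* LEARN-DIFFERENCES *without the completion step learns $\mathrm{SIDES}(S,s,n)$ with $O(s)$ equivalence queries and $O(s\log n)$ membership queries, in time polynomial in $s$ and $\log n$.*

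*Proof.* Every entry $c(p)$ is either $0$ or $Dg(p)$. Each counterexample therefore reveals a new point in the support of $Dg$. By Lemmas 2 and 3, this support has $O(s)$ points. ∎

THEOREM 2. *For any $S$, suppose that the sides of $P$ lie in $m$ hyperplanes. With the completion step,* LEARN-DIFFERENCES *receives at most $m+2d$ counterexamples, makes $O(m^d+m\log n)$ membership queries, and runs in time polynomial in $m$ and $\log n$.*

*Proof.* The sides of $Q$ lie in at most $m+2d$ hyperplanes. Call such a hyperplane $a\cdot x=b$ *located* if $|a\cdot p-b|\le\rho$ for some $p\in F$.

A newly found point $p$ is within distance $\rho$ of a vertex, which lies on $d$ of these hyperplanes with independent slopes. If all $d$ had been located, the preceding completion step would have set $c(p)=Dg(p)$. Thus $p$ locates a new hyperplane, and $|F|\le m+2d$. The searches use $O(m\log n)$ queries, and the completion steps examine $O(m^d)$ distinct points. ∎

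## 7. Using only equivalence queries and handling lies.

Here $S$ is the standard basis of $\mathbb R^3$, so $D=\Delta_{e_1}\Delta_{e_2}\Delta_{e_3}$. The learner is given $s$, where $2\le s\le n$. We first express the target as a signed sum of boxes with little overlap.

LEMMA 5. *There is $A=O(\log^3s)$ such that every target can be written on $\mathcal N_n^3$ as $g=\sum_R\gamma_R1_R$, where $R$ ranges over boxes, $\sum_R|\gamma_R|=O(sA)$, and $\sum_{R\ni x}|\gamma_R|\le A$ for all $x$.*

*Proof.* We have $g(x)=\sum_{p\le x}Dg(p)$, and $Dg$ has at most $v=O(s)$ support points. We use the usual range tree decomposition. On each axis, define the rank of a number to be the number of distinct support coordinates not exceeding it. Let $\lambda=\lceil\log_2(v+1)\rceil$.

The binary expansion of a rank $q$ splits $\{1,\ldots,q\}$ into at most $\lambda$ intervals of the form $(i2^{j+1},i2^{j+1}+2^j]$. The ranks that use a given interval are consecutive, and each number lies in at most $\lambda$ such intervals.

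Taking products, we split the support points $p\le x$ among at most $\lambda^3$ canonical boxes. At most $v\lambda^3$ canonical boxes contain a support point. The points $x$ that use a given canonical box form a box $R$, to which we assign the sum of $Dg$ over the canonical box. This sum telescopes to four values of $g$ minus four others, so its absolute value is at most $4$. Take $A=4\lambda^3$. ∎

The learner keeps a weight $w_{R,\sigma}$, initially $n^{-6}$, for every box $R\subseteq\mathcal N_n^3$ and sign $\sigma=\pm1$. It predicts positive when
$$\hat g(x)=\sum_{R\ni x}(w_{R,1}-w_{R,-1})\ge\tfrac12 .$$
On a counterexample $x$, let $y=1$ if the prediction was negative and $y=-1$ otherwise. For every $R\ni x$, the learner multiplies $w_{R,\sigma}$ by $1+\eta\sigma y$, where $\eta=1/(4A)$.

THEOREM 3. *This algorithm learns three-dimensional axis-parallel polyhedra with $s$ sides from an $l$-liar with $O(s\log^6s\log n+l)$ equivalence queries, in time polynomial in $s$, $l$, and $\log n$.*

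*Proof.* Put $\gamma_{R,\sigma}=\max(\sigma\gamma_R,0)$, and consider
$$\Phi=\sum_{R,\sigma}\Big(\gamma_{R,\sigma}\ln\frac{\gamma_{R,\sigma}}{w_{R,\sigma}}-\gamma_{R,\sigma}+w_{R,\sigma}\Big)\ge0 .$$
Initially $\Phi=O(sA\log n)$. Since $\ln(1+z)\ge z-z^2$ for $|z|\le\frac12$, an update increases $\Phi$ by at most
$$\eta y(\hat g(x)-g(x))+\eta^2A .$$
This is at most $-\eta/4$ for a true counterexample and at most $3\eta/4$ for a lie. So there are $O(sA^2\log n)+4l$ counterexamples.

The weights of a box depend only on which earlier counterexamples it contains. To evaluate $\hat g(x)$ after $t$ counterexamples, group the boxes by the positions of their six bounds among the coordinates of $x$ and of those counterexamples. There are $O((t+1)^6)$ groups, and the size and common weights of each are computable in polynomial time. ∎

## 8. Constructions for wild slopes.

We now construct polyhedra with few sides and many optional pieces.

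**8.1. Axis-parallel polyhedra in four or more dimensions.** The construction is governed by a small graph.

LEMMA 6. *For every $d\ge4$ there is a triangle-free graph $H$ of minimum degree at least three, whose vertices are partitioned into nonadjacent pairs $V_1,\ldots,V_d$, such that for every $u\in V_i$:*

(a) *the nonneighbors of $u$ outside $V_i$ induce a connected graph;*

(b) *some pair other than $V_i$ contains no neighbor of $u$.*

*Proof.* For $d\ge5$, join $V_i$ completely to $V_{i+1}$, with indices modulo $d$. The nonneighbors in (a) form $d-3\ge2$ consecutive pairs, and all the conditions follow.

For $d=4$, take the Wagner graph on $\mathbb Z_8$, in which $u$ is adjacent to $u\pm1$ and $u+4$. It is cubic and triangle-free. Use the pairs $\{0,3\},\{2,5\},\{4,7\},\{6,1\}$. The nonneighbors of $u$ form the path $u+3,\ u+2,\ u-2,\ u-3$. The partner of $u$ is an end of this path, which gives (a). The neighbor $u+4$ is paired with another neighbor of $u$, which gives (b). ∎

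Identify each *cell* $x\in\{0,\ldots,2k\}^d$ with the closed unit cube centered at it. On axis $i$, label the even values alternately with the two vertices of $V_i$. Odd values have no label. Let $\Lambda(x)$ be the set of labels of the coordinates of $x$. Let $P_\emptyset$ consist of the cells for which $\Lambda(x)$ contains two nonadjacent vertices. It includes every cell with at least three labels.

Number the pairs so that there is an edge $w_1w_2$ with $w_i\in V_i$, and let $w_i$ label the multiples of $4$ on axis $i$. Let $X_m$ consist of the integers in $[3,2k-3]$ that are congruent modulo $8$ to $4$ if $m\le2$, and to $3$ if $m\ge3$. The $\Theta(k^d)$ cells of $X_1\times\cdots\times X_d$ are *optional*. They have label set $\{w_1,w_2\}$, so they are not cells of $P_\emptyset$. For a set $Y$ of optional cells, let $P_Y$ be $P_\emptyset$ with these cells added.

LEMMA 7. *Every $P_Y$ has at most $2d(k+1)$ sides, and $P_\emptyset$ has at least $(2k)^d$ vertices.*

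*Proof.* We show that each of the $2d(k+1)$ grid hyperplanes contains at most one side. Note that moving an odd coordinate to an adjacent even value takes a cell of $P_Y$ to a cell of $P_Y$.

Consider first an outer hyperplane. From any cell of $P_Y$ along it, such moves lead to a cell with all coordinates even. These cells are connected to one another through cells with one odd coordinate, which belong to $P_Y$ because $d-1\ge3$. So there is one side.

An inner hyperplane separates, on some axis $i$, an even value with label $u$ from an odd value. Index its unit facets by the vectors $y$ of the other $d-1$ coordinates. Let $Z$ be the set of $y$ for which the cell on the even side belongs to $P_Y$ and the cell on the odd side does not. By the remark above, these are all the boundary facets in the hyperplane. It suffices to show that $Z$ is connected under unit moves. Unless $y$ is the projection of an optional cell,
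$$y\in Z\iff\Lambda(y)\text{ is an edge of }H\text{ or a single nonneighbor of }u. \tag{8.1}$$
Here we used that every edge contains a nonneighbor of $u$.

For a vector $z$ with odd coordinates, the *chamber* of $z$ is $\{y:|y_m-z_m|\le1\text{ for all }m\ne i\}$. A chamber contains exactly one point for each choice of at most one label from each pair other than $V_i$. Call it *safe* if some $z_m$ is at distance more than $1$ from $X_m$. Then (8.1) holds throughout the chamber. By (a), the part of $Z$ in a safe chamber is connected.

Suppose that the chambers of $z$ and $z+2e_m$ are safe. The label $w$ of $z_m+1$ has a neighbor $w'\notin V_i$. The two chambers share a point with label set $\{w,w'\}$, and this point is in $Z$. Moreover, any safe $z$ can be moved through safe chambers to $(1,\ldots,1)$: hold fixed a coordinate witnessing safety, move the others to $1$, and then move that coordinate. Hence all points of $Z$ in safe chambers lie in one component.

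It remains to treat a point $y\in Z$ in no safe chamber. If $y_m$ is even and not in $X_m$, one of its odd neighbors in $[1,2k-1]$ is at distance more than $1$ from $X_m$. Thus every point with a label other than $w_1,w_2$ lies in a safe chamber, and $\Lambda(y)\subseteq\{w_1,w_2\}$. Also $\Lambda(y)\ne\emptyset$, since cells of $P_Y$ have at least two labels.

If both labels are present, one of them is not adjacent to $u$, and a unit move that drops the other stays in $Z$. So by symmetry assume that $\Lambda(y)=\{w_1\}$. Since $y\in Z$, either $u$ is not adjacent to $w_1$, or $u=w_2$. In both cases at most two neighbors of $w_1$ lie in $V_i\cup\{w_2\}$. A unit move adds a third neighbor as a label. The resulting point lies in a safe chamber, and it is in $Z$ by (8.1). Thus $Z$ is connected.

Finally, the cells around any of the $(2k)^d$ interior grid corners realize all subsets of $d$ labels, one from each pair. Let $u\in V_i$ be one of these labels. By (b), another of them, say $w$, is not adjacent to $u$. The cells with label sets $\{w\}$ and $\{u,w\}$ are separated by a side of $P_\emptyset$ with slope $e_i$. This holds for every $i$, so the corner is a vertex. ∎

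**8.2. Four slopes in three dimensions.** We work in the three-dimensional space
$$W=\{x\in\mathbb R^4:x_1+x_2+x_3+x_4=2\},$$
using planes on which one coordinate is constant. A *block* is a bounded three-dimensional subset of $W$ defined by lower and upper bounds on coordinates, some of which may be absent. To *thicken* a block is to decrease each of its lower bounds by $\varepsilon$. The next lemma lets us merge facets without cutting any.

LEMMA 8. *In a finite family of blocks, suppose that two blocks share at most one point, no three share a point, and at each shared point the upper bounds of both blocks are strict. For small $\varepsilon>0$, one can assign to each facet of each thickened block a side of their union so that:*

(a) *every side is assigned to some facet;*

(b) *if two blocks touch at $p$ and both have the bound $x_i\ge p_i$, the corresponding facets are assigned the same side.*

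*Proof.* If two blocks meet only at $p$, then for each $i$ at least one of them has the bound $x_i\ge p_i$. After thickening, their intersection is therefore the small tetrahedron
$$\{x\in W:x_i\ge p_i-\varepsilon\text{ for all }i\}.$$
For small $\varepsilon$, these tetrahedra are disjoint and there are no other intersections.

A facet $G$ thus meets the other blocks in small disjoint triangles. Each triangle meets the boundary of $G$ in the union of at most two of its own edges. Removing the triangles from the relative interior of $G$ leaves a connected set of flat points. Assign to $G$ the side containing this set.

Consider one such triangle, in the plane $x_i=p_i-\varepsilon$. If the other block does not have the bound $x_i\ge p_i$, the interior of the triangle is interior to that block. If it does have this bound, then both thickened blocks lie in $x_i\ge p_i-\varepsilon$. Near $p$, the relative interiors of both facets then consist of flat points, and they overlap. This proves (b). Every side contains an open piece of some facet, so the two cases also prove (a). ∎

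For $t\in\mathbb Z^4$ with coordinate sum zero, let $T(t)=\{x\in W:x\ge t\}$. This tetrahedron has vertices $t+2e_i$. Let $\Gamma$ be the lattice of vectors $t$ such that, for some integer $\ell$ called the *level*,
$$t_1+t_2=4\ell,\qquad t_3+t_4=-4\ell,\qquad t_1\equiv t_2\equiv t_3\equiv t_4\equiv\ell\pmod2 .$$
For an integer $c$, let $k_c$ be the member of $\{k-1,k\}$ with the parity of $c$. We use three kinds of blocks.

* The *frame* consists of the tetrahedra $T(t)$ with $t\in\Gamma$ and all $t_i\le k$.
* For each $i$, and each value $c$ taken by $t_i$ in the frame, there is a *rod* $R(i,c)$. With $j\equiv i+2\pmod4$, it is defined by
$$c\le x_i\le c+\tfrac12,\qquad k_c+2\le x_j\le k+3,\qquad x_m\le k+\tfrac12\quad(m\ne i,j).$$
* The *optional* tetrahedra are $O(t)=T(t+(1,1,-2,0))$ with $t\in2\Gamma$ and all $t_i\le k-3$.

There are $\Theta(k^3)$ optional tetrahedra. Since $-3k\le c\le k$, there are at most $4(4k+1)$ rods. For a set $Y$ of optional tetrahedra, let $P_Y$ be the union of the frame, the rods, and $Y$, all thickened.

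LEMMA 9. *Every $P_Y$ has at most $24(4k+1)$ sides, and $P_\emptyset$ has $\Omega(k^3)$ vertices.*

*Proof.* We first list all contacts before thickening. Write $1'=2$, $2'=1$, $3'=4$, and $4'=3$.

*The frame.* A tetrahedron of level $\ell$ satisfies $4\ell\le x_1+x_2\le4\ell+2$, so different levels are disjoint. Two vectors of the same level differ by $(2\alpha,-2\alpha,2\beta,-2\beta)$, and their coordinatewise maximum has sum $2|\alpha|+2|\beta|$. Hence the only contacts are between $T(t)$ and $T(t+2e_j-2e_{j'})$, at their common vertex $t+2e_j$.

*The rods.* On $R(i,c)$, the coordinate $x_j$ is the only one exceeding $k+\frac12$. Together with the bounds on $x_i$, this shows that the rods are disjoint. If a frame tetrahedron $T(t)$ meets $R(i,c)$, then $t_i\le c$ and
$$(c-t_i)+(k_c+2-t_j)\le2 .$$
The second summand is positive and the total is even, so equality holds. The intersection is therefore a single point, either $t+2e_j$ or the edge midpoint $t+e_i+e_j$. All upper bounds of the rod are strict there. Neither point lies in a second frame tetrahedron: in the first case, that tetrahedron would have $j$th lower bound $k_c+2>k$.

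Conversely, start at any frame tetrahedron with $t_i=c$, and add $2e_j-2e_{j'}$ repeatedly until $t_j=k_c$. This gives a chain of touching frame tetrahedra, the last of which touches $R(i,c)$. Every contact in this chain lies on the common lower bound $x_i=c$. In particular, each rod contains a point at which only its two lower bounds are tight, so it is three-dimensional.

*The optional tetrahedra.* These are pairwise disjoint, by the calculation used for the frame. Their points have all coordinates at most $k$, so they miss the rods. If $t$ has level $\ell$, then $O(t)$ satisfies $4\ell+2\le x_1+x_2\le4\ell+4$. It can meet the frame only along its two edges in the bounding planes of this slab.

On the lower edge $x_3$ runs over $[t_3-2,t_3]$, whereas frame points in that plane have $x_3\in t_3+2\mathbb Z$. On the upper edge $x_1$ runs over $[t_1+1,t_1+3]$, whereas frame points in that plane have $x_1\in t_1+1+2\mathbb Z$. So only the four vertices of $O(t)$ can be contacts. They are as follows.

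| Vertex of $O(t)$ | Frame tetrahedron | Common lower bound |
|---|---|---|
| $t+(1,3,-2,0)$ | $T(t+(1,3,-3,-1))$ | $x_1\ge t_1+1$ |
| $t+(3,1,-2,0)$ | $T(t+(3,1,-3,-1))$ | $x_2\ge t_2+1$ |
| $t+(1,1,-2,2)$ | $T(t+(0,0,-2,2))$ | $x_3\ge t_3-2$ |
| $t+(1,1,0,0)$ | $T(t)$ | $x_4\ge t_4$ |

Each is an edge midpoint of the listed frame tetrahedron, so it lies in no third block.

Lemma 8 now applies. By the table, each facet of an optional tetrahedron is assigned the same side as a facet of the frame. By the chains, each facet of the frame is assigned the same side as a facet of a rod. A rod has at most six facets, which gives the bound on sides.

Finally, there are $\Omega(k^3)$ frame contacts of the form $p=t+2e_1$. Near such a contact, in coordinates $y_i=x_i-p_i+\varepsilon$, the union is given by $y_3,y_4\ge0$ and $\max(y_1,y_2)\ge0$. It has a vertex at $y=(0,0,0,4\varepsilon)$. ∎

**8.3. The dichotomy.** One of the two constructions transfers to any wild $S$. For $d\ge4$, choose independent $a_1,\ldots,a_d\in S$, and take preimages under $y\mapsto(a_1\cdot y,\ldots,a_d\cdot y)$. For $d=3$, four slopes witnessing wildness satisfy $\sum_i\lambda_ia_i=0$ with all $\lambda_i\ne0$. We take preimages under the affine bijection
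$$y\mapsto(2+\lambda_1a_1\cdot y,\ \lambda_2a_2\cdot y,\ \lambda_3a_3\cdot y,\ \lambda_4a_4\cdot y)$$
from $\mathbb R^3$ to $W$.

THEOREM 4. *The maximum number of vertices of an $S$-polyhedron with at most $s$ sides is $\Theta(s)$ if $S$ is tame and $\Theta(s^d)$ if $S$ is wild. For the standard basis and $d\ge4$, it is $(1-o(1))(s/d)^d$.*

*Proof.* The tame case follows from Lemma 1 and the example of disjoint parallelepipeds. The wild lower bounds are Lemmas 7 and 9. Every vertex is determined by $d$ sides, which gives $O(s^d)$. For the standard basis, if $s_i$ sides have slope $e_i$, there are at most $\prod_is_i\le(s/d)^d$ vertices. ∎

For the query lower bounds we use a standard adversary argument; compare [13].

LEMMA 10. *Let $g_0,E_1,\ldots,E_m$ be disjoint subsets of the domain, and let $A_{j,1}\subsetneq\cdots\subsetneq A_{j,N}\subseteq E_j$ for each $j$. Learning the concepts $g_0\cup A_{1,i_1}\cup\cdots\cup A_{m,i_m}$ requires at least $m\log_3N$ membership and equivalence queries.*

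*Proof.* The adversary keeps an interval of possible values for each $i_j$. A membership query concerns at most one interval, and it is answered so as to retain at least half of that interval. For an equivalence query, the adversary takes an interval with at least two values and a point whose label splits it as evenly as possible. It returns this point as a counterexample, retaining at least a third of the interval. Each query thus divides the number of possible targets, initially $N^m$, by at most three. ∎

THEOREM 5. *There is a constant $s_0$ such that, for $s_0\le s\le n$, the optimal number of membership and equivalence queries for $\mathrm{SIDES}(S,s,n)$ is*
$$\Theta(s\log n)\ \text{ if $S$ is tame},\qquad\Theta(s^d+s\log n)\ \text{ if $S$ is wild}.$$
*Both bounds are attained in polynomial time with $O(s)$ equivalence queries. If time is unrestricted, they are also attained with equivalence queries alone.*

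*Proof.* The efficient upper bounds are Theorems 1 and 2. Their proofs also bound the size of the class. In the tame case, the final table has $O(s)$ nonzero entries, each described by $O(\log n)$ bits. In the wild case, it is described by the $O(s)$ points of $F$ and $O(s^d)$ bounded values. The halving algorithm learns a finite class $\mathcal C$ with at most $\log_2|\mathcal C|$ counterexamples [12], which gives the last assertion.

For the lower bound $\Omega(s\log n)$, choose independent $a_1,\ldots,a_d\in S$ and nonzero integer vectors $v_j$ with $a_i\cdot v_j=0$ for $i\ne j$. The domain contains $m=\lfloor s/(2d)\rfloor$ disjoint cubes of side $\Omega(\sqrt n)$. In each, place a parallelepiped
$$z+[0,i]v_1+[0,1]v_2+\cdots+[0,1]v_d,$$
where $z$ is a fixed lattice point and $i$ takes one of $N=\Omega(\sqrt n)$ positive integer values. The union has at most $s$ sides, and Lemma 10 applies.

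For wild $S$, use the transferred family $P_Y$. It has diameter $O(k)$. Its $\Theta(k^d)$ optional pieces are pairwise disjoint, and each contains a ball of constant radius outside $P_\emptyset$. After a constant dilation and a translation, each such ball contains a lattice point, and every $P_Y$ lies in $[1,Ck]^d$ for a constant $C$. Take $k=\lfloor\delta s\rfloor$ for a small constant $\delta>0$. Then every $P_Y$ has at most $s$ sides and lies in $[1,n]^d$. Lemma 10 with $N=2$ gives the bound $\Omega(s^d)$. ∎

The last construction also shows that for wild slopes the class has VC dimension $\Omega(s^d)$. In particular, polyhedra with $n$ sides shatter a constant fraction of the entire domain.

## 9. Concluding remarks.

The number of sides controls the cost of learning linearly in the plane, and in three dimensions when all slopes but one are coplanar. For every other set of slopes, a bound on the number of sides is asymptotically no more useful than a bound on the number of hyperplanes.

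We do not know whether $O(s\log n)$ equivalence queries alone suffice in polynomial time for every tame $S$. Theorem 3 loses a polylogarithmic factor in $s$ and covers only axis-parallel targets. Our hypotheses are not themselves required to have few sides, and the cost of that restriction is open. Finally, our constants depend on $S$, and it would be useful to know how the bounds change when the number of slopes grows with the target.
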